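# Limits of Fast Policy Iteration: The Best-Response Complexity of Markov Games and Robust MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast algorithms for Markov games and robust MDPs combine Bellman backups with policy evaluations and best responses, where a best response solves an entire MDP. We show that these subroutines add almost nothing in the worst case, even for randomized algorithms, when they are the only access to the model. Let $S$ be the number of states and $H=1/(1-\gamma)\ge 2$ the horizon.

Our first result concerns Markov games with unrestricted finite action sets and subroutines of any fixed positive precision. Estimating the value to accuracy $\epsilon\le 1/8$ takes $\Omega(\min\{H,S/\log S\}\log(1/\epsilon))$ calls. For $\epsilon\le 1/H$, backups alone match this bound up to a factor $O(\log S)$, and up to a constant when $H\le S/\log S$.

Our second result concerns rectangular robust MDPs with polytopic ambiguity sets and values in $[-1,1]$. The least worst-case error after $k$ rounds of exact robust policy evaluations is exactly $\gamma^{k+1}$, which value iteration attains. Instances of polynomial size come within any fixed factor of this error.

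## 1 Introduction

Markov games (MGs) and robust MDPs (RMDPs) add an adversary to a Markov decision process. Value iteration solves both, shrinking the error by the discount factor $\gamma$ with each Bellman backup (Shapley 1953; Iyengar 2005). This is slow when the horizon $H=1/(1-\gamma)$ is long, so most practical algorithms mix backups with stronger steps. Some fix both policies and solve a linear system (Pollatschek and Avi-Itzhak 1969; Filar and Tolwinski 1991). Others fix one policy and solve the opponent's MDP (Hoffman and Karp 1966; Ho, Petrik, and Wiesemann 2021).

Badger, Huang, and Petrik (2025) show that the Filar–Tolwinski algorithm can fail. They propose Residual Conditioned Policy Iteration (RCPI), which keeps the rate $\gamma$. They call this rate the best possible in the worst case, but give no lower bound. Lower bounds for MDPs cannot supply one for this family of algorithms, because a single best response solves any MDP. The question behind this line of work therefore remains: can *some* combination of these steps beat value iteration?

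We make two contributions. First, we answer the question for MGs with $S$ states, unrestricted finite action sets, and subroutines of any positive precision. For $\gamma\ge1/2$ and $\epsilon\le\min\{1/8,1/H\}$, the number of calls needed by the best randomized algorithm lies between
$$\Omega\big(\min\{H,\,S/\log S\}\log(1/\epsilon)\big)\quad\text{and}\quad O\big(\min\{H,\,S\}\log(1/\epsilon)\big).$$
The upper bound uses only backups and follows from known ideas. The lower bound is new. It shows that value iteration, Hoffman–Karp, and RCPI without recovery steps are optimal up to a constant when $H\le S/\log S$. In this accuracy range, an MDP solver never saves more than a factor $O(\log S)$.

Second, we determine the exact optimal error for rectangular RMDPs with polytopic ambiguity sets and bounded values. The algorithm may evaluate any randomized policy exactly against the worst-case adversary, with rewards and a discount factor of its choice, and may run many evaluations in parallel. It still gains only a factor $\gamma$ per round. We also show that it needs $\min\{S,H\}$ calls up to logarithmic factors. The hard instances have size polynomial in the number of calls.

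Our bounds count calls to subroutines. They do not restrict algorithms that read the model directly, and they do not cover special ambiguity sets such as $L_1$ balls.

Section 2 reviews earlier bounds and Section 3 defines the oracles. Section 4 treats MGs and Section 5 treats RMDPs. The proofs are in the appendix.

## 2 Prior Work: Rates and Lower Bounds

The closest results concern first-order methods for MDPs. Goyal and Grand-Clément (2023) show that the rate $\gamma$ is optimal when the iterates stay in the span of earlier iterates and backups. Lee and Ryu (2023) prove a sharp bound on the Bellman residual under a similar condition. Policy evaluation leaves this span, so neither result applies to policy iteration.

Lower bounds for policy iteration have mostly concerned particular update rules (Friedmann 2009; Fearnley 2010). The same is true of the bounds for the double oracle method (Zhang and Sandholm 2024). Hazan and Koren (2016) bound all algorithms that use best responses in a matrix game, and Kornowski and Shamir (2024) study matrix-vector products. In our model one backup solves a matrix game, so the difficulty must come from the dynamics.

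On the positive side, Chen, Li, and Yannakakis (2024) find fixed points of $L_\infty$ contractions with a number of queries polynomial in the dimension and $\log(1/\epsilon)$; see also Haslebacher et al. (2025). Recent work gives a quasipolynomial-time algorithm for such contractions (Soleymani and Farina 2026) and a polynomial-time approximation algorithm for explicitly given games (Asadi 2026). In MDPs, samples from the transition probabilities can replace backups (Jin et al. 2025). These results are consistent with ours.

Our proofs borrow several ideas. Revealing a hidden chain one link at a time is classical in oracle complexity (Nemirovski and Yudin 1983; Nemirovski 1994). Brânzei, Phillips, and Recker (2024) use a related device for monotone maps that need not be contractions. Our stage games combine the game of Karchmer and Wigderson (1990) with the "larger number wins" game, which Zhang and Sandholm (2024) also use. The set system in Example 5.4 is the design of Nisan and Wigderson (1994).

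## 3 Preliminaries: Models and Oracles

### 3.1 Notation

We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ is the $L_\infty$ norm. Define
$$\operatorname{clip}(x;l,u):=\max\{l,\min\{u,x\}\},$$
and note that it equals $l$ whenever $u\le l$. The rewards of every model lie in $[-1,1]$.

An algorithm knows $\gamma$, the state and action labels, and an initial state $s_0$. It may use randomness, exact real arithmetic, and unlimited computation. It learns about the model through queries and outputs an estimate $\hat v$. Its *error* is $|\hat v-v^\star_{s_0}|$. As usual in oracle complexity, ties among valid answers are broken by a fixed rule that is part of the instance.

One further evaluation turns a nearly optimal policy, or policy pair, into an accurate estimate of the value. Our lower bounds therefore also apply to computing policies, at the cost of one query.

### 3.2 Markov Games

In an MG, a maximizer and a minimizer choose actions simultaneously. Randomized stationary policies $\pi$ and $\sigma$ induce a reward vector $r^{\pi,\sigma}$ and a transition matrix $P^{\pi,\sigma}$. With optimization performed state by state, let
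$$\mathfrak T^{\pi,\sigma}v:=r^{\pi,\sigma}+\gamma P^{\pi,\sigma}v,\qquad \mathfrak T^{\pi,\star}v:=\min_\sigma\mathfrak T^{\pi,\sigma}v,\qquad \mathfrak T^\star v:=\max_\pi\mathfrak T^{\pi,\star}v .$$
The value $v^\star$ is the fixed point of the $\gamma$-contraction $\mathfrak T^\star$. We allow three queries.

- **Backup**$(v)$ returns $\mathfrak T^\star v$ and a pair of policies forming a saddle point of $\mathfrak T^{\pi,\sigma}v$.
- **Evaluate**$(\pi,\sigma)$ returns $r^{\pi,\sigma}$ and the whole matrix $P^{\pi,\sigma}$.
- **Respond**$(\pi,\alpha,u)$, for $\alpha\in[0,1]$ and $u\in\mathbb R^S$, returns the solution of $v=\mathfrak T^{\pi,\star}(\alpha v+u)$ and a minimizing $\sigma$. The symmetric query for the maximizer is also allowed.

With $\alpha=1$ and $u=0$, Respond solves the opponent's MDP. With $\alpha=0$, it is a one-sided backup.

The oracle has *precision* $\delta$ if Evaluate and Respond may first change each submitted policy by at most $\delta$ in $L_1$ norm at each state, and then answer exactly. Our results hold for every $\delta>0$.

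These queries implement all the iterative algorithms named in Section 1, as well as modified policy iteration and its lookahead variants (Kaufman and Schaefer 2013; Winnicki and Srikant 2023). Because Evaluate returns the matrix itself, they also implement gradient, Newton, and Levenberg–Marquardt steps on the Bellman residual.

### 3.3 Robust MDPs

An $(s,a)$-rectangular RMDP has known rewards $r(s,a)$ and unknown compact convex sets $\mathcal P_{s,a}$ of distributions over states. Its Bellman operator is
$$(\mathfrak T^\star v)_s:=\max_a\ \min_{p\in\mathcal P_{s,a}}\big(r(s,a)+\gamma\,p^{\mathsf T}v\big).$$
Such a model is a special case of an $s$-rectangular RMDP. When the sets are polytopes, its *size* is the total number of states, actions, and vertices. We allow two queries, both exact.

- **Solve**$(\pi,g,\beta)$ takes any randomized policy $\pi$, any real rewards $g(s,a,s')$, and any $\beta\in[0,1)$. It returns the solution of
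$$Q(s,a)=\min_{p\in\mathcal P_{s,a}}\sum_{s'}p_{s'}\big(g(s,a,s')+\beta V_{s'}\big),\qquad V_s=\sum_a\pi_a(s)\,Q(s,a),$$
and a minimizing $p$ for every pair $(s,a)$.
- **Optimize**$(\phi)$ takes a continuous function $\phi_{s,a}$ for every pair and returns a minimizer of each over $\mathcal P_{s,a}$.

Solve with $g=r$ and $\beta=\gamma$ is robust policy evaluation, that is, nature's best response. With $g=r(s,a)+\gamma v_{s'}$ and $\beta=0$, it is a backup. Optimize provides projections and membership tests. The agent's best response to a known transition function needs no query.

### 3.4 What Backups Alone Achieve

The following bound is our benchmark. Its first term is value iteration. Its second term comes from the halving method of Chen, Li, and Yannakakis (2024). We claim no novelty for it, and include a short proof.

**Proposition 3.1.** *In either model and for $\epsilon\in(0,1]$, a deterministic algorithm finds $v$ with $\|v-v^\star\|\le\epsilon$ using at most*
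$$\min\left\{\left\lceil\frac{\ln(H/\epsilon)}{\ln(1/\gamma)}\right\rceil,\ 1+S\log_2\frac{12H^3}{\epsilon}\right\}$$
*evaluations of $\mathfrak T^\star$.*

## 4 Best Responses Barely Accelerate Markov Games

In this section, we show that Proposition 3.1 is nearly optimal even when all three queries are available.

**Theorem 4.1.** *Let $\gamma\in(0,1)$ and $\delta>0$. Let $k\ge0$, $m\ge1$, $w\ge2$, and $S\ge mw+1$ be integers, and put $K:=k+\lfloor10k/(w-1)\rfloor$. There is a finite $A$ with the following property. For every randomized algorithm making $k$ queries, there is an MG with $S$ states, $A$ actions per agent, deterministic transitions, and an oracle of precision $\delta$, on which the error is at least*
$$\tfrac14\big(\gamma\,(8m)^{-1/m}\big)^{K}$$
*with probability at least $2/5$.*

Let $N(S,\gamma,\epsilon)$ be the least number of queries that achieves error at most $\epsilon$ with probability $2/3$ on every MG with $S$ states and finite action sets.

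**Corollary 4.2.** *For any precision $\delta>0$, $\gamma\ge1/2$, $S\ge3$, and $\epsilon\le1/8$,*
$$\Omega\Big(\min\Big\{H,\frac S{\log S}\Big\}\log\frac1\epsilon\Big)\ \le\ N(S,\gamma,\epsilon)\ \le\ O\Big(\min\{H,S\}\log\frac H\epsilon\Big).$$
*If $S/(H\log S)\to\infty$ and $\log(1/\epsilon)/\log H\to\infty$, then $N=(1+o(1))\ln(1/\epsilon)/\ln(1/\gamma)$.*

In the last regime, value iteration is optimal including its leading constant.

The proof has two parts. We first build a contraction that reveals its fixed point one symbol at a time. An ordinary chain would run out of states after $S$ queries. Ours reuses the same states at finer and finer scales.

**Example 4.3.** Arrange $d=mw$ coordinates $(t,i)$ in blocks $t\in[m]$, with $i\in[w]$. Let
$$h_t:=\gamma^{t-1}\,\frac{2m-t}{4m},\qquad \rho:=\frac{\gamma^m}{8m}.$$
A *key* $z\in[w]^m$ selects one coordinate in each block. Its *center* $c=c(z)$ has $c_{t,i}=h_t$ if $i=z_t$, and $c_{t,i}=-h_t$ otherwise. For $v\in\mathbb R^d$, define
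$$\mu_t(v):=\min_{j\le t}v_{j,z_j},\qquad \lambda_t(v):=\max_{j\le t}\ (\text{second largest entry of block } j),$$
where entries are counted with multiplicity, $\mu_0=+\infty$, and $\lambda_0=-\infty$.

Given $G\colon\mathbb R^d\to\mathbb R^d$, define a map $\Phi_zG$ at coordinate $s=(t,i)$ by
$$W_s(v):=c_s+\operatorname{clip}\!\Big(\rho\,G_s\big(\tfrac{v-c}{\rho}\big);\ \gamma\lambda_m(v),\ \gamma\mu_m(v)\Big),$$
$$(\Phi_zG)_s(v):=\operatorname{clip}\big(W_s(v);\ \gamma\lambda_{t-1}(v),\ \gamma\mu_{t-1}(v)\big).$$
For keys $z^1,\dots,z^n$ with concatenation $Z\in[w]^{nm}$, let $F_Z:=\Phi_{z^1}\cdots\Phi_{z^n}0$, where $0$ is the zero map.

If the largest entry of some block is in the wrong place, the clipping intervals collapse. This hides all later blocks and all finer scales.

An *atom* is a function $v\mapsto b$ or $v\mapsto b+\gamma v_j$ with $|b|\le1$. A *min-max map* is a map whose coordinates are finite expressions in atoms, $\min$, and $\max$. Every such map is a monotone $\gamma$-contraction.

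**Lemma 4.4.** *$F_Z$ is a min-max map with fixed point $\sum_{p=1}^n\rho^{p-1}c(z^p)$. Moreover, each $v$ determines guesses $g_1,g_2,\ldots\in[w]$, with $g_i$ depending only on $v$ and $Z_1,\dots,Z_{i-1}$, such that the following holds. If $j$ is the first index with $g_j\ne Z_j$, then $F_Z(v)$ depends only on $v$ and $Z_1,\dots,Z_j$.*

The second part is a general reduction. It realizes any min-max map as a game in which evaluations and best responses reveal nothing new.

**Lemma 4.5.** *Fix a finite family $\mathcal F$ of min-max maps on $\mathbb R^d$, an integer $k$, and $\delta>0$. For some $A$, each $F\in\mathcal F$ has an associated random MG with $d+1$ states, $A$ actions per agent, deterministic transitions, and an oracle of precision $\delta$, such that:*

1. *The value on the first $d$ states is the fixed point of $F$.*
2. *Any algorithm making $k$ queries to this game can be simulated, up to total variation distance $1/100$, by one that knows $\mathcal F$ and evaluates $F$ at most $k$ times.*

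The games in Lemma 4.5 have at least exponentially many actions. The condition $\delta>0$ is used only to handle policies that put tiny probabilities on actions the oracle has never returned. For algorithms that play only returned actions, the proof works with $\delta=0$.

## 5 Value Iteration Is Optimal for Robust MDPs

For RMDPs we obtain an exact answer, with exact oracles and instances of polynomial size. A *round* is a batch of queries that are all chosen before any of them is answered.

**Theorem 5.1.** *Let $\gamma,\theta\in(0,1)$ and $1\le k\le n$. Consider any randomized algorithm that makes at most $n$ queries in $k$ rounds.*

*(a) There is a polytopic RMDP of size $\operatorname{poly}(n/\theta)$ with $\|v^\star\|\le1$ on which the error is at least $(1-\theta)\gamma^{k+1}$ with probability at least $2/5$.*

*(b) There is a polytopic RMDP of size $\operatorname{poly}(n)$ with $O(k\log^3(2n))$ states on which the error is at least $\frac12\gamma^{O(k\log(2k))}$ with probability at least $2/5$.*

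Because the rewards are known, value iteration computes $(\mathfrak T^\star)^{k+1}0$ with $k$ queries. Its error is at most $\gamma^{k+1}$ when $\|v^\star\|\le1$. By part (a), no algorithm improves this guarantee by any fixed factor. Part (b) gives the dependence on the number of states.

**Corollary 5.2.** *Let $\gamma\ge1/2$ and $\epsilon\le1/4$, and let $S$ be sufficiently large. Achieving error at most $\epsilon$ with probability $2/3$ on polytopic RMDPs with $S$ states and size $\operatorname{poly}(S)$ requires*
$$\Omega\big(\min\{S/\log^3S,\ H\log(1/\epsilon)/\log S\}\big)$$
*queries.*

This matches Proposition 3.1 up to factors polylogarithmic in $S$, $H$, and $1/\epsilon$.

Both parts of the theorem use a *layered RMDP* with parameters $K,A,M$ and $\eta\in(0,1)$. It has an absorbing sink with zero reward, followed by levels $0,\dots,K$. The states are ordered consistently with the levels, and every state except the sink moves only to earlier states. The hidden variables are independent uniform *keys* $z_1,\dots,z_{K-1}\in[M]$ and an independent fair bit $z_K$. The key $z_0$ is known.

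Each state either has known ambiguity sets or is a *cell*. A cell $x$ at level $t\ge1$ has $A$ actions and a known list of distributions $p^x_1,\dots,p^x_M$. Its ambiguity sets are
$$\mathcal P_{x,a}:=(1-c_{x,a})\operatorname{conv}\{p^x_i: i\in[M]\}+c_{x,a}\operatorname{conv}\{p^x_i:i\ne z_{t-1}\}.\tag{1}$$
The weights $c_{x,a}$ are first drawn independently and uniformly from $[0,\eta]$. A known function of $z_t$ then decides whether $x$ is *marked*. In each marked cell, one independently and uniformly chosen action has its weight reset to $1$.

Thus, in a marked cell, the agent can deny nature the distribution with index $z_{t-1}$. A policy that does not know which action does so averages it together with the noise in the other weights. This stops nature's best response from carrying a key to the next level.

**Lemma 5.3.** *Suppose a layered RMDP has $S$ states, $A\ge(300nS/\eta)^2$, and $M\ge100nS^2A$. Then an algorithm making at most $n$ queries in $K-1$ rounds guesses $z_K$ with probability at most $0.52$.*

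It remains to make the value depend strongly on $z_K$. The first construction loses almost nothing except one factor $\gamma$ per level.

**Example 5.4.** Let $q>16$ be prime. Each level $t<K$ has state set $\mathbb F_q^2$, and the keys are the $M=q^{17}$ polynomials of degree at most $16$. A state at level $0$ moves to the sink. Its reward is $-1$ if it lies on the graph of $z_0$, and $+1$ otherwise.

All states at higher levels are cells with zero reward. Their $i$-th distribution is uniform on the graph of the $i$-th polynomial in the preceding level. A cell at level $t<K$ is marked if it lies off the graph of $z_t$. Level $K$ consists of the single cell $s_0$, which is marked if $z_K=1$.

The second construction uses levels of logarithmic width. A cell then transmits only a constant fraction of the signal, so we restore the signal by accumulating it over several cells.

**Example 5.5.** Let $\eta=1/4$. Fix sets $E_1,\dots,E_M\subseteq[w]$ of equal size, any two of which share at most half of their elements. We describe an undiscounted circuit, which the appendix converts to an RMDP.

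Level $t<K$ has outputs $y_1,\dots,y_w$, intended to equal $-R_t$ on $E_{z_t}$ and $+R_t$ elsewhere. At level $0$ these are constants, with $R_0=1$. Each output of level $t\ge1$ is the last element of its own chain $u_0=0,u_1,\dots,u_\ell$. Let
$$\Delta_e:=(3/4)^eR_{t-1},\qquad \alpha_e:=R_{t-1}-\Delta_e,\qquad R_t:=\alpha_\ell.$$
From the outputs $y$ of level $t-1$, stage $e$ computes
$$b_j:=\operatorname{clip}(y_j;\,u_e-\Delta_e,\,u_e+\Delta_e)\quad(j\in[w]),\qquad u_{e+1}:=\operatorname{clip}(x+\Delta_e/4;\,-\alpha_{e+1},\,\alpha_{e+1}).$$
Here $x$ is the value of a cell whose $i$-th distribution is uniform on the gates $\{b_j:j\in E_i\}$.

All cells in a chain are marked if the chain's index lies outside $E_{z_t}$, and none are marked otherwise. Level $K$ has one chain, which ends in $s_0$ and is marked if $z_K=1$.

**Remark 5.6.** Large action sets for the agent are not essential. With at most two actions per state and size $\operatorname{poly}(n)$, the error in Theorem 5.1(a) is still at least $\frac12\gamma^{O(k\log(2n))}$. The appendix gives the reduction.

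## 6 Conclusion

In the oracle models studied here, solving one agent's MDP is worth little more than one Bellman backup in the worst case. When the number of states is large compared with the horizon, RCPI's guaranteed rate is essentially the best available. Any explanation of its practical speed must therefore use properties of the instances.

It remains open whether the factor $\log S$ in Corollary 4.2 can be removed. It would also be useful to know how few actions that bound needs, and which structured ambiguity sets admit a faster rate.

## A Additional Material for Section 3

### A.1 Proof of Proposition 3.1

The first bound follows from $\|v^\star\|\le H$ and contraction.

For the second, let $\kappa=\epsilon/(6H^2)$ and start with the set $\mathcal K=[-2H,2H]^S$. At each step, query a minimizer $v$ of $\int_{\mathcal K}\|x-v\|\,dx$. The cones
$$C_s^\pm=\{x:\pm(x_s-v_s)=\|x-v\|\}$$
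cover $\mathbb R^S$ and overlap only in null sets. The derivative of the integral in $v_s$ is $\operatorname{vol}(\mathcal K\cap C_s^-)-\operatorname{vol}(\mathcal K\cap C_s^+)$, so these two volumes are equal.

For each $s$, select $C_s^+$ if $(\mathfrak T^\star v)_s>v_s$, and $C_s^-$ otherwise. Intersect $\mathcal K$ with the union of the selected cones. This halves its volume.

Suppose $\|v-v^\star\|>3H\kappa$ and $\|x-v^\star\|\le\kappa$. Then $D:=\|x-v\|>2H\kappa$. If $x\in C_s^+$, then
$$(\mathfrak T^\star v)_s\ge v^\star_s-\gamma\|v-v^\star\|\ge v_s+(1-\gamma)D-(1+\gamma)\kappa>v_s.$$
The case $x\in C_s^-$ is symmetric. Hence such a query removes no point within distance $\kappa$ of $v^\star$.

After more than $S\log_2(2H/\kappa)$ queries, the volume of $\mathcal K$ is below $(2\kappa)^S$. Some query was therefore within $3H\kappa$ of $v^\star$, and its residual $\|\mathfrak T^\star v-v\|$ was at most $6H\kappa$. The query with the smallest residual is then within $6H^2\kappa=\epsilon$ of $v^\star$. ∎

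## B Additional Material for Section 4

### B.1 Proof of Lemma 4.4

The sequence $h_t$ is decreasing, and the definitions give
$$h_1+\rho\le\tfrac12,\qquad \gamma h_m\ge2\rho,\qquad \gamma h_{t-1}-h_t=\frac{\gamma^{t-1}}{4m}\ge2\rho\quad(2\le t\le m).\tag{2}$$
We prove each claim by induction on the number of keys.

*Min-max form.* The second largest entry of a block is the maximum of its pairwise minima. Positive scaling and addition of constants commute with $\min$ and $\max$. In $W_s$, an atom $b+\gamma v_j$ of $G_s$ becomes $(c_s+\rho b-\gamma c_j)+\gamma v_j$, and a constant atom $b$ becomes $c_s+\rho b$. The new constants have absolute value at most $2h_1+\rho\le1$. The remaining atoms of $\Phi_zG$ have the form $c_s+\gamma v_j$ or $\gamma v_j$.

*Fixed point.* Suppose $G(y)=y$ with $\|y\|\le1$, and put $x=c+\rho y$. Then $\|x\|\le1$, and for every $t\in[m]$,
$$\mu_t(x)\ge h_t-\rho,\qquad \lambda_t(x)\le-(h_t-\rho).$$
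By (2), $|\rho y_s|\le\rho\le\gamma(h_m-\rho)$. The inner clip is therefore inactive, and $W_s(x)=x_s$. For $s$ in block $t\ge2$, (2) gives $|x_s|\le h_t+\rho\le\gamma(h_{t-1}-\rho)$, so the outer clip is inactive too. For $t=1$ it is inactive by definition. Thus $(\Phi_zG)(x)=x$.

*Guesses.* Put $v^1=v$ and $v^{p+1}=(v^p-c(z^p))/\rho$. Let $g_{(p-1)m+t}$ be the first position of a largest entry in block $t$ of $v^p$. It depends only on $v$ and $z^1,\dots,z^{p-1}$.

Suppose the first wrong guess is in block $j$ of the outermost key $z$. Then $v_{j,z_j}$ is at most the second largest entry of that block, so $\mu_t(v)\le\lambda_t(v)$ for all $t\ge j$. There are two kinds of coordinates.

- For $s$ in a block $t>j$, the output is $\gamma\lambda_{t-1}(v)$, which depends on no key.
- For $s$ in a block $t\le j$, we have $W_s(v)=c_s+\gamma\lambda_m(v)$, so the output depends only on $v$ and $z_1,\dots,z_t$.

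If instead all guesses for $z$ are right, then $(\Phi_zG)(v)$ is determined by $v$, $z$, and $G(v^2)$. The induction hypothesis applies to $G(v^2)$. ∎

### B.2 Proof of Lemma 4.5

*Outcomes.* Fix an expression for each coordinate of each map in $\mathcal F$, and let $\mathcal L$ be the finite set of all atoms that occur. Add an absorbing state $\bot$ with zero reward. Interpret the atom $b+\gamma v_j$ as the outcome "receive $b$ and move to $j$." Interpret a constant atom $b$ as "receive $b$ and move to $\bot$," with payoff $b+\gamma v_\bot$.

Adding a constant to all entries of $v$ shifts all payoffs equally. We may therefore assume that $v_\bot=0$ in every Backup query.

*Winning sets.* Reading $\max$ as OR and $\min$ as AND turns the expression for $F_s$ into a monotone Boolean formula in the variables $\mathcal L$. A set $U\subseteq\mathcal L$ is *winning for the maximizer* if the formula is true when exactly the variables in $U$ are true. A set $D$ is *winning for the minimizer* if the formula is false when exactly the variables in $D$ are false.

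The set $\mathcal L$ is winning for both agents. By monotonicity, any winning $U$ and $D$ intersect. Since thresholding commutes with $\min$ and $\max$, the sets
$$U_s(v)=\{\ell\in\mathcal L:\ell(v)\ge F_s(v)\},\qquad D_s(v)=\{\ell\in\mathcal L:\ell(v)\le F_s(v)\}$$
are winning for the maximizer and the minimizer, respectively.

*The game.* A *triple* consists of a subset of $\mathcal L$, an ordering of $\mathcal L$, and a bid in $\{0,\dots,k\}$. Let $R$ be the number of triples. At state $s$, each agent plays a triple whose set is winning for that agent. The outcome is the first atom of $U\cap D$ in the ordering of the higher bidder, with ties going to the maximizer. The *default* triple has set $\mathcal L$, a fixed ordering, and bid $0$.

For each state and agent, independently choose a uniformly random injection from all $R$ triples to the action labels $[A]$. The label of a winning triple plays that triple. Every other label plays the default triple.

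Playing the set $U_s(v)$ guarantees a payoff of at least $F_s(v)$, and playing $D_s(v)$ guarantees at most $F_s(v)$. Hence $(\mathfrak T^\star v)_s=F_s(v)$, which proves the first claim.

*The oracle.* Backup returns the labels of the triples with sets $U_s(v)$ and $D_s(v)$, the fixed ordering, and bid $0$.

Let $\tau=\delta/(2R)$. Evaluate and Respond treat each label of probability less than $\tau$ as the default triple. This moves probability at most $R\tau$ at each state, so the oracle has precision $\delta$.

Consider Respond against a rounded policy $\pi$ whose bids are all below $k$, and let $U(a)$ be the set played by label $a$. Every reply to $a$ gives an outcome in $U(a)$. For a vector $y$, consider the reply that plays $\mathcal L$, orders the atoms by increasing $\ell(y)$, and bids one more than the largest bid in $\pi$. It obtains the smallest payoff in every $U(a)$ simultaneously. Therefore
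$$(\mathfrak T^{\pi,\star}y)_s=\sum_a\pi_a(s)\min_{\ell\in U(a)}\ell(y).\tag{3}$$
The oracle solves the fixed-point equation using (3) and returns this reply for $y=\alpha v+u$. It treats the other agent symmetrically. Against a policy containing the bid $k$, it returns any fixed valid answer.

*Simulation.* The simulator draws the injections itself. It follows the rules above, except that it treats every label it has not yet returned as the default triple. A Backup costs one evaluation of $F$. Evaluate and Respond cost none, because their answers are determined by triples already returned. The largest returned bid grows by at most one per query, so (3) applies to all $k$ queries.

The simulated and true runs agree unless some submitted policy gives probability at least $\tau$ to the label of a triple not yet returned. Given the simulated history, each such label is uniform among at least $A-R$ candidates. A policy has at most $1/\tau$ labels of probability at least $\tau$ at each state. The runs therefore differ with probability at most
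$$\frac{2kdR}{\tau(A-R)},$$
which is at most $1/100$ for large $A$. ∎

### B.3 Proof of Theorem 4.1

Write $K+1=(n-1)m+t$ with $t\in[m]$, and let $s_0=(t,1)$. Draw $Z_1,\dots,Z_K$ uniformly from $[w]$ and $Z_{K+1}$ uniformly from $\{1,2\}$, all independently. Set the remaining symbols of $Z\in[w]^{nm}$ to $1$.

Apply Lemma 4.5 to the maps $F_Z$, and pad the game to $S$ states with isolated absorbing states. Up to probability $1/100$, it suffices to analyze an algorithm that evaluates $F_Z$ at most $k$ times.

On each evaluation, reveal $Z_1,\dots,Z_j$, where $j$ is the smaller of $K+1$ and the index of the first wrong guess. By Lemma 4.4, this determines the answer. Each guess depends only on earlier symbols, so the unrevealed symbols keep their prior distribution.

The revealed prefix grows by more than $i$ only if $i$ fresh symbols among the first $K$ are all guessed correctly. This has conditional probability at most $w^{-i}$. The final length $J$ of the prefix therefore satisfies
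$$\mathbb E\max\{J-k,0\}\le k\sum_{i\ge1}w^{-i}=\frac{k}{w-1}.$$
Markov's inequality gives $\Pr[J>K]\le1/10$.

If $J\le K$, then $Z_{K+1}$ is still uniform given the history and $Z_1,\dots,Z_K$. By Lemma 4.4, its two values give values of $v^\star_{s_0}$ that differ by $2\rho^{n-1}h_t$. With conditional probability at least $1/2$, the error is therefore at least
$$\rho^{n-1}h_t\ge\tfrac14\gamma^K(8m)^{-(n-1)}\ge\tfrac14\big(\gamma(8m)^{-1/m}\big)^K.$$
The overall probability is at least $0.45-0.01>2/5$. By averaging, the bound holds for some fixed game. ∎

### B.4 Proof of Corollary 4.2

The upper bound is Proposition 3.1. Since $K\le k(w+9)/(w-1)$, Theorem 4.1 with $m=\lfloor(S-1)/w\rfloor$ gives
$$N\ge\frac{w-1}{w+9}\cdot\frac{\ln(1/(4\epsilon))}{\ln(1/\gamma)+\ln(8m)/m}.$$
For $\gamma\ge1/2$ we have $1/H\le\ln(1/\gamma)\le2/H$. Taking $w=2$ proves the lower bound.

For the last claim, take $w=\lceil\sqrt{S/(H\ln S)}\,\rceil$. Then $w\to\infty$ and $\ln(8m)/m=o(1/H)$, so the displayed bound matches the first term of Proposition 3.1 asymptotically. ∎

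## C Additional Material for Section 5

### C.1 Proof of Lemma 5.3

We first show that one weighted sum can hardly detect a mark.

**Lemma C.1.** *Fix $\omega\in\mathbb R^A$ with $\omega\ge0$. The laws of $\sum_a\omega_ac_{x,a}$ in a marked cell and in an unmarked cell have total variation distance at most $3/(\eta\sqrt A)$.*

*Proof.* Assume $\omega\ne0$, and fix an index $a_0$ of a largest entry. Condition on the reset action being some $a^*\ne a_0$. Then $\sum_{a\ne a^*}\omega_a^2\ge\|\omega\|_2^2/2$.

Ball (1986) proves that every hyperplane section of the unit cube has volume at most $\sqrt2$. Equivalently, a linear combination of independent uniform variables on $[0,1]$, with a coefficient vector of Euclidean norm one, has density at most $\sqrt2$. Hence $\sum_{a\ne a^*}\omega_ac_{x,a}$ has density at most $2/(\eta\|\omega\|_2)$.

This density is log-concave and thus unimodal. Shifting it by $b$ therefore changes it in total variation by at most $|b|$ times its maximum. The mark shifts the sum by at most $\omega_{a^*}$. Averaging over $a^*$ bounds the distance by
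$$\frac1A+\frac{2\|\omega\|_1}{A\eta\|\omega\|_2}\le\frac3{\eta\sqrt A}.\qquad∎$$

*Proof of Lemma 5.3.* For a cell $x$, let $\mathcal P^x=\operatorname{conv}\{p^x_i:i\in[M]\}$, which contains every $\mathcal P_{x,a}$. For each objective, fix a canonical minimizer over $\mathcal P^x$. By Carathéodory's theorem, we can also fix a representation of it as a convex combination of at most $S$ listed distributions. We say that it *uses* their indices.

The oracle returns the canonical minimizer whenever it belongs to $\mathcal P_{x,a}$. By (1), this is the case at level $t$ whenever it does not use $z_{t-1}$. All other ties are broken by a fixed rule depending only on the set and the objective.

Let $I_t$ be the model in which every cell above level $t$ has the set $\mathcal P^x$ for all its actions. It depends only on the keys and weights of levels up to $t$. Consider a simulated run in which round $t$ is answered using $I_t$. There are $K-1$ rounds, so this run is independent of $z_K$.

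A query in round $t$ *hits* if its answer at a cell of some level $t'>t$ uses $z_{t'-1}$. If the query does not hit, induction along the order of the states shows that the true model gives the same answer. It remains to bound the probability that a given query in round $t$ hits.

Condition on the algorithm's randomness and on the keys and weights of levels below $t$. This fixes the query. Its answer uses at most $S^2A$ indices in total.

*Case 1: Optimize.* The indices used above level $t$ are now fixed, while $z_t,\dots,z_{K-1}$ are uniform. The hit probability is at most $S^2A/M$.

*Case 2: Solve.* The indices used above level $t$ are determined by the query and the vector $V$. Compare $V$ with the vector $V'$ obtained when no cell of level $t$ is marked. Since $V'$ is independent of $z_t,\dots,z_{K-1}$, it produces a hit with probability at most $S^2A/M$.

Now condition also on all keys, and couple $V$ with $V'$ in the order of the states. By (1), the value of a cell $x$ at level $t$ has the form
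$$V_x=b+\sum_a\omega_ac_{x,a},$$
where $b$ and $\omega\ge0$ are determined by the query, $z_{t-1}$, and the values of earlier states. Those values are independent of the weights and the reset action of $x$.

If the earlier values agree, Lemma C.1 lets us make $V_x=V'_x$ except with probability $3/(\eta\sqrt A)$. At every other state, agreement of the earlier values implies agreement. Hence $\Pr[V\ne V']\le3S/(\eta\sqrt A)$.

A union bound over the queries shows that the true and simulated runs differ with probability at most
$$n\left(\frac{3S}{\eta\sqrt A}+\frac{S^2A}{M}\right)\le0.02.$$
The simulated run guesses $z_K$ with probability $1/2$. ∎

### C.2 Proof of Theorem 5.1

Let $K=k+1$. In each part we show that $v^\star_{s_0}$ is positive if $z_K=1$ and negative otherwise, with absolute value at least the claimed error. By Lemma 5.3, the estimate fails to have the correct sign with probability at least $0.48$. Averaging then gives a fixed hard instance.

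**Part (a).** Use Example 5.4 with $\eta=\theta/(2K)$, and let $q$ be the least prime that is at least $\max\{300n,16/\eta\}$. Let $A$ be the power of two in $[q^{10},2q^{10})$. Since $S=Kq^2+2\le q^3$ and $M=q^{17}$, both conditions of Lemma 5.3 hold. Each set in (1) has at most $M^2$ vertices, so the size is polynomial in $n/\theta$.

All optimal values at level $t$ lie in $[-\gamma^t,\gamma^t]$. Call a state at level $0$ marked if its reward is $+1$. We claim that marked states at level $t$ have value at least $\gamma^t(1-2\eta t)$, and unmarked states have value at most $-\gamma^t(1-2\eta t)$. This is true for $t=0$.

Assume the claim at level $t$. At a marked cell of level $t+1$, the agent can exclude the distribution with index $z_t$. Two distinct polynomials agree in at most $16$ points, so every other listed distribution puts probability at most $16/q\le\eta$ on unmarked states. The value of the cell is therefore at least
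$$\gamma^{t+1}\big((1-\eta)(1-2\eta t)-\eta\big)\ge\gamma^{t+1}\big(1-2\eta(t+1)\big).$$
At an unmarked cell, every action lets nature put probability at least $1-\eta$ on unmarked states. The same calculation with opposite signs bounds its value from above. At $t=K$, the claim gives $|v^\star_{s_0}|\ge(1-\theta)\gamma^{k+1}$ with the required sign.

**Part (b).** Use Example 5.5 with $\ell=\lceil4\ln(2K)\rceil$, $A=(1200n^3)^2$, and $M=100n^5A$. Increasing $n$ if necessary, we may assume that it exceeds a large absolute constant.

*The sets.* Let $L=\lceil17\ln M\rceil$, and draw $M$ words independently and uniformly from $[4]^L$. By Hoeffding's inequality, two words agree in more than $L/2$ positions with probability at most $e^{-L/8}<M^{-2}$. Thus some choice has no such pair. The graphs of these words are suitable sets $E_i$, with $w=4L=O(\log n)$.

*The values.* Assume that level $t-1$ has its intended outputs. We show by induction on $e$ that $u_e=\alpha_e$ in a marked chain and $u_e=-\alpha_e$ in an unmarked chain. This holds for $e=0$.

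Since $|u_e|+\Delta_e=R_{t-1}$, we have $b_j=u_e-\Delta_e$ for $j\in E_{z_{t-1}}$, and $b_j=u_e+\Delta_e$ otherwise. The distribution with index $z_{t-1}$ thus has mean $u_e-\Delta_e$. Every other listed distribution has mean in $[u_e,u_e+\Delta_e]$.

It follows that a marked cell has value $x\ge u_e$, while an unmarked cell has value
$$x\le u_e-\Delta_e+2\eta\Delta_e=u_e-\Delta_e/2.$$
Because $\alpha_{e+1}=\alpha_e+\Delta_e/4$, the final clip gives $u_{e+1}=\alpha_{e+1}$ in the first case and $u_{e+1}=-\alpha_{e+1}$ in the second. The output of the circuit is therefore $\pm R_K$, where
$$R_K=\big(1-(3/4)^\ell\big)^K\ge\big(1-\tfrac1{2K}\big)^K\ge\tfrac12.$$

*Conversion to an RMDP.* The circuit consists of constants, additions of constants, binary minima and maxima, and cells. Make each gate a state that moves to its inputs. The agent chooses the input of a maximum. At a minimum, the ambiguity set is the segment between the two inputs. A constant moves to the sink. Duplicate actions so that every state has $A$ of them.

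Let $D(x)$ be the depth of gate $x$, with constants at depth $0$. The reward at $x$ is $\gamma^{D(x)}$ times the gate's constant, or zero if it has none. Multiply each transition probability from $x$ to an input $y$ by $\gamma^{D(x)-D(y)-1}$, and send the remaining probability to the sink.

This linear change preserves the form (1), and all rewards lie in $[-1,1]$. By induction on depth, $v^\star_x$ equals $\gamma^{D(x)}$ times the value of gate $x$. Each stage adds at most $7$ to the depth, so
$$|v^\star_{s_0}|\ge\tfrac12\gamma^{7K\ell}.$$
Finally, $S=O(K\ell w^2)=O(k\log^3n)$. This is at most $n^2$ for large $n$, so the conditions of Lemma 5.3 hold. ∎

### C.3 Proof of Corollary 5.2

Suppose an algorithm succeeds with $k$ queries. The same construction with $K=1$ and the fair bit $z_1$ shows that having no queries does not help beyond a constant depth, so we may take $k\ge1$ after adjusting constants. If $k\le cS/\log^3S$ for a sufficiently small constant $c$, then the instance in Theorem 5.1(b) with $n=k$ has at most $S$ states. Pad it to exactly $S$ states. Success requires $\frac12\gamma^{O(k\log(2k))}\le\epsilon$. Since $\ln(1/\gamma)\le2/H$, this gives $k\log S=\Omega(H\log(1/\epsilon))$. ∎

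### C.4 Proof of Remark 5.6

Take the instance of Theorem 5.1(a) with $\theta=1/2$, and write $A=2^D$. Then $D=O(\log(2n))$, independently of the discount factor. Give this instance the discount factor $\gamma^{D+1}$.

Build a model with discount factor $\gamma$ by replacing each state $s$ with a complete binary tree of depth $D$. The agent moves down the tree deterministically and receives no reward. Leaf $(s,a)$ has one action, with reward $r(s,a)$ and ambiguity set $\mathcal P_{s,a}$ over the roots. The optimal value of root $s$ is $\gamma^Dv^\star_s$.

An Optimize query to the new model is an Optimize query to the original one. In a Solve query, the policy induces a distribution over the leaves of each tree, and a known expected discounted reward $b_s$ inside tree $s$. The leaf values are then the answer to one Solve query in the original model, with discount factor $\beta^{D+1}$ and with $\beta b_{s'}$ added to the leaf rewards. The other values follow from the leaf values.

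Thus Theorem 5.1(a) bounds the error in the new model below by $\frac12\gamma^{D+(D+1)(k+1)}$, with probability at least $2/5$. ∎
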